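# Trading Randomness for Recall in Natural Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural strategies describe an agent by a short list of rules guarded by regular expressions. In stochastic Multi-Agent Systems (MAS), the rules may also toss coins. We ask how much longer the list becomes when the coins are removed. Our main result is that, against fixed memoryless strategies of the other agents, the memoryless behavioral strategies of any coalition can be replaced by deterministic natural strategies with recall of *polynomial* complexity, losing at most $\varepsilon$ in the probability of an $\omega$-regular objective. The bound is polynomial in $1/\varepsilon$ and in the sizes of the system, of the strategies (including the bits of their probabilities), and of a deterministic parity automaton for the objective. It covers memoryless POMDP policies, for which deterministic finite-state controllers may need exponentially many states. For almost-sure winning, a single replacement works against all opponents with a given number of memory states, at a cost polynomial in that number. If the behavioral strategies themselves use recall, the polynomial bound fails: complexity $k$ can grow to $2^{\Omega(\sqrt{k\log k})}$.

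## 1 Introduction

A strategy is only useful to an agent who can store and follow it. *Natural strategies* (Jamroga, Malvone, and Murano 2019) make this requirement precise. They are ordered lists of guarded actions, and their complexity is the total length of the guards. Berthon et al. (2024) brought them to stochastic MAS through the logics NatPATL and NatPATL\*, and allowed a rule to prescribe a distribution over actions. This gives four classes of strategies: deterministic or behavioral, and memoryless or with recall.

That work bounds the cost of model checking for each class. It does not determine what an agent of bounded complexity gains from randomizing. Coins certainly hide a move from an opponent. They also help when there is no opponent, because natural strategies observe only the labels of states. With a coin, an agent can explore, break symmetries, and wait for an exponentially long time, all without memory. A deterministic finite-state machine can need exponentially many states to do as well, and one might expect the same of deterministic natural strategies.

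**Contribution.** We show that a polynomial number of rules is enough. In every stochastic MAS, once the other agents' memoryless strategies are fixed, the coins of a memoryless coalition can be replaced, up to a loss of $\varepsilon$, by rules of the form

> "if the round number is $c$ modulo $q$ and $\varphi$ holds, do $\alpha$",

where all moduli are polynomially bounded. We make no assumption on mixing times or observability. In particular, the outcome may be decided only after exponentially many rounds, by exponentially rare sequences of actions. For rational inputs, the rules can be computed in polynomial time.

Table 1 lists this result and those that delimit it. The proof rests on a restriction lemma for read-once stochastic programs. However many coins such a program reads, all but polynomially many can be fixed while preserving its input-output probabilities up to a small relative error, down to an exponentially small threshold.

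| Behavioral strategies | Guarantee | Deterministic replacement | Cost |
|---|---|---|---|
| Memoryless | Loss $\varepsilon$, others fixed and memoryless | Natural | $k\cdot\mathrm{poly}(I)$ (Thm. 1) |
| Memoryless | Constant loss, one agent | Finite-state machine | At least exponential in the number of states (Prop. 1) |
| Memoryless | Almost-sure, all $m$-state opponents | Natural | Polynomial (Thm. 3) |
| With recall | Loss $1/2$, no opponent | Natural | $2^{\Omega(\sqrt{k\log k})}$ (Thm. 4) |
| With recall | Loss $\varepsilon$, others fixed | Natural | $(2^kI)^{O(\log k)}$ (Thm. 5) |

*Table 1: Worst-case cost of removing randomization. The given strategies have total complexity $k$ and positive probabilities at least $2^{-b}$. For a system $\mathcal G$ and an objective automaton $\mathcal A$, we write $I=|\mathcal G||\mathcal A|b/\varepsilon$.*

**Outline.** Sections 2 to 4 cover earlier work and definitions, and Section 5 gives an example. Section 6 proves the main theorem. Section 7 treats its consequences and limits, and Section 8 concludes. The appendix makes the construction efficient.

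## 2 Related Work

Jamroga, Malvone, and Murano (2019) show that natural strategies can be exponentially smaller than equivalent finite-state machines. The use of primes to describe long periods by short expressions goes back to Stockmeyer and Meyer (1973). Berthon et al. (2024, 2026) study model checking for deterministic and for randomized strategies with bounded representations.

Randomization improves memoryless POMDP policies (Singh, Jaakkola, and Jordan 1994). It also saves memory in hypothesis testing (Hellman and Cover 1971) and in games (Chatterjee, de Alfaro, and Henzinger 2004; Horn 2009). The closest results to ours go in the opposite direction. Chatterjee et al. (2010) prove that pure strategies suffice in POMDPs. They fix the whole infinite sequence of random choices, which gives no bound on the size of the strategy. Main and Randour (2022) show that Kuhn's exact equivalence of behavioral and mixed strategies fails under finite memory.

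Our proof borrows ideas from derandomization. Fixing random bits in stages is due to Ajtai and Wigderson (1985), and was used for branching programs by, among others, Forbes and Kelley (2018). Generators such as theirs or Nisan's (1992) do not come as short lists of congruence tests, which is what we need. The exponent $1/3$ in Lemma 3 is the threshold found for the coin problem by Braverman, Garg, and Zamir (2021), following Braverman, Garg, and Woodruff (2020). We need a relative-error form of this phenomenon and prove it directly. Filling holes periodically is the idea behind Toeplitz sequences (Jacobs and Keane 1969), and separating integers modulo a small prime is standard in hashing (Fredman, Komlós, and Szemerédi 1984).

## 3 Preliminaries

Let $\mathrm{Ag}$, $\mathrm{Act}$ and $\mathrm{AP}$ be finite sets of agents, actions and propositions. Two nonnegative numbers *agree up to* $e^\delta$ if each is at most $e^\delta$ times the other.

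**Markov Chains.** All chains are finite. A state is *transient* if it lies in no bottom strongly connected component (BSCC). When states carry integer priorities, a path is *accepted* if the least priority it sees infinitely often is even. A BSCC is *accepting* if its least priority is even. The probability of acceptance equals that of reaching an accepting BSCC (Baier and Katoen 2008).

The following perturbation bound is well known (see, e.g., Solan 2003).

**Lemma 1.** *Suppose that the corresponding transition probabilities of two chains agree up to $e^\delta$, and that at most $r$ states are transient. Then their probabilities of reaching a given union of BSCCs differ by at most $2r\delta$.*

*Proof.* Consider the maps that give each transient state a successor without creating a cycle. Weight each map by the product of the chosen transition probabilities. The probability of reaching the union from a transient state $s$ is the weight of the maps leading $s$ into it, divided by the weight of all maps (Freidlin and Wentzell 1998, Ch. 6, Lemma 3.3). The two probabilities therefore agree up to $e^{2r\delta}$, and both lie in $[0,1]$. ∎

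Given stochastic matrices $(M_x)_{x\in\Sigma}$ over a finite alphabet, the chain *driven by* $z_0z_1\cdots\in\Sigma^\omega$ uses $M_{z_t}$ in round $t$.

**Lemma 2.** *Let $M$ be a convex combination, with positive weights, of matrices $M_x$ on at most $n$ states. Let $U$ be the set of states from which $M$ accepts almost surely. There is a word $u\in\Sigma^{n^2}$ such that the chain driven by any periodic word with factor $u$ accepts almost surely from $U$.*

*Proof.* Call a state *good* if it lies in an accepting BSCC and has the least priority there. The set $U$ and all BSCCs are closed under every $M_x$. Each state of $U$ has a path of length less than $n$ to a good state.

Build $u$ by treating each $s\in U$ in turn. Choose a state that $s$ can reach under the word built so far, and append fewer than $n$ letters under which it can reach a good state. Finally, pad the word to length $n^2$.

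From any state of $U$, reading $u$ now visits a good state with probability bounded away from zero. So good states are almost surely visited infinitely often, and every such path is accepted. ∎

**Concurrent Game Structures.** A stochastic concurrent game structure (CGS) $\mathcal G$ has a finite set $\mathrm{St}$ of states labeled by subsets of $\mathrm{AP}$. In each state, every agent has a nonempty set of legal actions, and each legal action profile determines a rational distribution over successors. We write $|\mathcal G|$ for the length of its binary encoding, with an explicit transition table.

**Plays and Objectives.** A play is an infinite sequence of states $s_0s_1\cdots$, and its history in round $t$ is $s_0\cdots s_t$. An objective is a deterministic parity automaton $\mathcal A$ reading plays, and $|\mathcal A|$ is its number of states. We write $\Pr_s^\sigma(\mathcal A)$ for the probability of acceptance from $s$ under a strategy profile $\sigma$.

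## 4 Behavioral Natural Strategies

We follow Berthon et al. (2024). A *guard* is a regular expression whose letters are Boolean formulas over $\mathrm{AP}$. A history *matches* it if some word of its language has the same length and is satisfied position by position.

A *behavioral natural strategy with recall* is a list of rules $(r,d)$. Here $r$ is a guard, and $d$ is a distribution over actions that are legal whenever $r$ matches. The agent follows the first matching rule. The last rule is $(\top^*,\alpha)$, where $\alpha$ is legal everywhere.

In a *memoryless* strategy, guards are Boolean formulas evaluated in the current state, the last being $\top$. A strategy is *deterministic* if every rule prescribes a single action.

**Complexity.** The complexity of a strategy is the number of symbols in its guards, excluding parentheses. A strategy has *precision* $b\ge1$ if all its positive probabilities are at least $2^{-b}$. For a strategy written with binary fractions, the length of its description is such a $b$.

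The formula $\langle\!\langle C\rangle\!\rangle_k^{\ge d}\psi$ says that coalition $C$ has strategies, each of complexity at most $k$, that ensure $\psi$ with probability at least $d$ against the other agents.

**Clock Lists.** A *clock list* over $\Sigma$ is a list of triples $(c,q,x)$ with $0\le c<q$ and $x\in\Sigma$, such that every $t\in\mathbb N$ satisfies $t\equiv c\pmod q$ for some triple. It generates the periodic word whose letter at position $t$ is given by the first such triple. Its *size* is the sum of its moduli.

Guards can test congruences. The expression

$$(\top^q)^*\cdot\top^c\cdot\varphi, \tag{1}$$

with the powers written out, has length $O(q+|\varphi|)$. It matches in round $t$ exactly when $t\equiv c\pmod q$ and $\varphi$ holds in the current state.

## 5 Motivating Example

**Example 1 (Waiting for a door).** A robot without sensors stands at one end of a corridor of length $3m$. In each round it either advances one step or returns to the start. The door at the other end is initially locked. In each round it becomes unlocked, permanently, with probability $2^{-m}$. On first reaching the door, the robot wins if it is unlocked and loses otherwise. Only the winning state has a nonempty label.

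**Proposition 1.** *In this CGS with $O(m)$ states, tossing a fair coin in every round wins with probability at least $1-2^{1-m}$. A deterministic finite-state machine that reads labels and wins with probability at least $1/2$ has at least $2^{m-1}-3m$ states.*

*Proof.* The random robot almost surely reaches the door. It does so within $4^m$ rounds with probability at most $4^m2^{-3m}=2^{-m}$. The door is still locked after $4^m$ rounds with probability at most $e^{-2^m}\le2^{-m}$.

On empty labels, a machine with $M$ states outputs an ultimately periodic word whose preperiod and period sum to at most $M$. If it ever reaches the door, it does so within $M+3m$ rounds. It thus wins with probability at most $(M+3m)2^{-m}$. ∎

A deterministic natural strategy of polynomial complexity solves this example. It returns to the start unless $\lfloor t/(3m)\rfloor\equiv-1$ modulo each of the first $2m$ primes. Here there is only one rare event to schedule. A general system can depend on many interacting rare events at different time scales.

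## 6 Polynomial Derandomization

**Theorem 1.** *Let $\mathcal G$ be a CGS, $s$ a state, $\mathcal A$ an objective, $C$ a coalition, and $0<\varepsilon<1$. Let $\sigma$ be a profile of memoryless behavioral natural strategies, each of complexity at most $k$ and precision $b$. There are deterministic natural strategies with recall $\sigma'_C$, of complexity $k\cdot\mathrm{poly}(|\mathcal G|,|\mathcal A|,b,1/\varepsilon)$, such that*

$$\Pr\nolimits_s^{(\sigma'_C,\sigma_{-C})}(\mathcal A)\ \ge\ \Pr\nolimits_s^{\sigma}(\mathcal A)-\varepsilon .$$

*For rational inputs, they can be computed deterministically in time polynomial in the input length and $1/\varepsilon$.*

The proof maintains a periodic schedule in which only a few rounds per period still toss coins. Each stage multiplies the period by a new prime and fixes most of the remaining coins. After polynomially many stages, one period is long enough to decide the outcome.

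### Fixing Most Coins of a Program

A *program* $\Pi$ is a finite sequence of layers of compatible dimensions. A layer is either a fixed stochastic matrix or a *coin*, that is, a pair $D(0),D(1)$ of stochastic matrices. The *width* is the largest dimension.

An assignment $x$ of bits to the coins gives a product matrix $\Pi(x)$. The *mean* $\bar\Pi$ is the average of these products. Equivalently, it is the product obtained by replacing each coin with $\bar D=(D(0)+D(1))/2$. A *restriction* fixes the bits of some coins and leaves the others *free*. It is again a program of the same width.

In the next two proofs, we absorb fixed layers into neighboring coins and write $\Pi(x)=D_1(x_1)\cdots D_N(x_N)$. For a start row $i$ and a positive column vector $f$, put

$$\mu_t=e_i\bar D_1\cdots\bar D_t,\qquad y_t=\bar D_{t+1}\cdots\bar D_Nf,\qquad d_t=\tfrac12\bigl|(D_{t+1}(1)-D_{t+1}(0))\,y_{t+1}\bigr|.$$

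Here $e_i$ is a unit row vector and the absolute value is entrywise.

**Lemma 3.** *If $\Pi$ has width at most $n$, $\mu_N\cdot f=1$, and $f\le R$ entrywise, then*

$$\sum_{t<N}\mu_t\cdot d_t\ \le\ (2\ln R)^{2/3}(nN)^{1/3}.$$

*Proof.* Run the program from $i$ with fair coins, obtaining states $S_0,\dots,S_N$. Then $Y_t=y_t(S_t)$ is a martingale in $(0,R]$ with $Y_0=1$. Given $S_t=s$ and the next bit, the conditional mean of $Y_{t+1}$ is $y_t(s)\pm d_t(s)$. Both values are positive and equally likely.

Let $Y'$ be an independent copy of $Y$, and define

$$\Psi(y,z)=yz\ln\max(y,z),\qquad H_t=\mathbb E[Y_t\ln Y_t],\qquad \Gamma_t=\mathbb E[\Psi(Y_t,Y'_t)].$$

We have $H_0=\Gamma_0=0$ and $H_N,\Gamma_N\le\ln R$. Below, $\mu,y,d$ abbreviate $\mu_t(s),y_t(s),d_t(s)$.

For $0\le d<y$,

$$\frac{(y+d)\ln(y+d)+(y-d)\ln(y-d)}2-y\ln y=y\sum_{r\ge1}\frac{(d/y)^{2r}}{2r(2r-1)}\ge\frac{d^2}{2y}.$$

Jensen's inequality therefore gives

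$$H_{t+1}-H_t\ge\sum_s\frac{\mu d^2}{2y}. \tag{2}$$

The function $\Psi$ is convex in each argument separately. Indeed, its derivative in $y$ is $z\ln z$ for $y<z$ and $z(1+\ln y)$ for $y>z$. Apply Jensen's inequality to $\Gamma_{t+1}$ twice, replacing first $Y'_{t+1}$ by $Y'_t$, and then $Y_{t+1}$ by $y\pm d$. In the resulting lower bound on $\Gamma_{t+1}-\Gamma_t$, each pair of current states contributes a nonnegative amount.

The pair $(s,s)$ has probability $\mu^2$, and

$$\frac{\Psi(y+d,y)+\Psi(y-d,y)}2-\Psi(y,y)=\frac{y(y+d)}2\ln\Bigl(1+\frac dy\Bigr)\ge\frac{yd}2 .$$

Hence

$$\Gamma_{t+1}-\Gamma_t\ge\sum_s\frac{\mu^2yd}2. \tag{3}$$

By the inequality of arithmetic and geometric means, corresponding summands of (2) and (3) add up to at least $(\mu d)^{3/2}$. Summing over $t$ gives

$$\sum_{t,s}\bigl(\mu_t(s)d_t(s)\bigr)^{3/2}\le2\ln R .$$

This sum has at most $nN$ terms, so Hölder's inequality proves the claim. ∎

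What matters below is that the exponent of $N$ is smaller than $1/2$ and that $R$ enters only through its logarithm.

Call two matrices $A,A'$ *$(\delta,\tau)$-close* if $A(i,j)+\tau$ and $A'(i,j)+\tau$ agree up to $e^\delta$ for all $i,j$.

**Lemma 4 (Restriction).** *Let $0<\delta,\tau\le1$, and put $\Lambda=2n^3\ln(2/\tau)$ and $h=\lceil(28\Lambda/\delta)^6\rceil$. Every program $\Pi$ of width at most $n$ has a restriction with at most $h$ free coins whose mean is $(\delta,\tau)$-close to $\bar\Pi$.*

*Proof.* Suppose that $\Pi$ has $N>h$ coins. We first show how to fix at least half of them.

For each entry $(i,j)$, use start row $i$ and the vector

$$f^{ij}(s)=\frac{\mathbf 1[s=j]+\tau}{\bar\Pi(i,j)+\tau}\le\frac2\tau .$$

This defines $\mu^i_t$, $y^{ij}_t$ and $d^{ij}_t$. Let $W$ be the maximum of $1$ and $\sum_{t,i,j}\mu_t^i\cdot d_t^{ij}$. By Lemma 3, $W\le\Lambda N^{1/3}$. Put $\eta=2W/N$.

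Process the coins from left to right, maintaining distributions $\rho^i_t$ that start at $\rho_0^i=e_i$. At coin $t+1$, compute

$$I_t=\sum_{i,j}\rho_t^i\cdot d_t^{ij}.$$

- If $I_t>\eta$, leave the coin free and set $\rho_{t+1}^i=\rho_t^i\bar D_{t+1}$ for all $i$.
- Otherwise, fix it to a fresh uniform bit $x$ and set $\rho_{t+1}^i=\rho_t^iD_{t+1}(x)$ for all $i$.

In both cases the conditional mean of $\rho^i_{t+1}$ is $\rho^i_t\bar D_{t+1}$. Thus $\mathbb E[\rho_t^i]=\mu_t^i$ and $\sum_t\mathbb E[I_t]\le W$. Moreover, each $Z_t^{ij}=\rho_t^i\cdot y_t^{ij}$ is a martingale starting at $1$. If $\Pi'$ is the resulting restriction, then

$$Z_N^{ij}=\frac{\bar\Pi'(i,j)+\tau}{\bar\Pi(i,j)+\tau}.$$

When a coin is left free, no $Z^{ij}$ changes, and $\eta^2\le\eta I_t$. When it is fixed,

$$\sum_{i,j}(Z^{ij}_{t+1}-Z^{ij}_t)^2\le I_t^2\le\eta I_t.$$

Let $N'$ be the number of coins left free. Martingale increments are orthogonal, so

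$$\mathbb E\Bigl[\sum_{i,j}(Z_N^{ij}-1)^2+\eta^2N'\Bigr]\le\eta W. \tag{4}$$

Choose an outcome for which the bracket is at most $\eta W$. Then $N'\le N/2$, and

$$|Z_N^{ij}-1|\le\sqrt2\,\Lambda N^{-1/6}<\tfrac12 .$$

Hence $|\ln Z_N^{ij}|\le3\Lambda N^{-1/6}$ for all $i,j$.

Repeat this step until at most $h$ coins remain. The logarithmic errors add up to at most

$$3\Lambda h^{-1/6}\sum_{r\ge0}2^{-r/6}\le28\Lambda h^{-1/6}\le\delta .\qquad∎$$

### Repeating a Restricted Block

A restricted block will be used exponentially often. The next lemma shows that its relative error does not accumulate.

Consider square stochastic matrices with two absorbing states, *win* and *lose*, and fix an initial distribution. Such a matrix is *$\gamma$-stopping* if every row puts mass at least $\gamma>0$ on these two states together. Let $\mathrm{val}(A)$ be the probability of absorption in *win* under $A$. Note that $\mathrm{val}(A^p)=\mathrm{val}(A)$ for all $p\ge1$.

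**Lemma 5.** *For $r=1,2,3$, let $A_r$ and $A'_r$ be $(\delta,\tau)$-close $\gamma$-stopping matrices on a common set of at most $n$ states. Then*

$$|\mathrm{val}(A_1A_2A_3)-\mathrm{val}(A'_1A'_2A'_3)|\le6n\delta+2n\tau/\gamma .$$

*Proof.* View each product as a chain that applies its three factors cyclically and records the phase until absorption. It has at most $3n$ transient states, and its expected absorption time is at most $1/\gamma$.

In each factor, add $\tau$ to every entry of every non-absorbing row, and normalize. The modified chain can be coupled with the original so that it deviates with probability at most $n\tau$ per step. Each value thus changes by at most $n\tau/\gamma$. The transition probabilities of the two modified chains agree up to $e^\delta$, so Lemma 1 applies. ∎

### From Blocks to Clock Lists

**Theorem 2.** *Let $Q$ be a set of states with priorities and an initial distribution. Let $\Pi$ be a program from $Q$ to $Q$, of width $w$ and with $\ell$ coins, such that all positive entries of $\bar\Pi$ are at least $2^{-\kappa}$. Let $v$ be the acceptance probability of the chain $\bar\Pi$. For $0<\varepsilon<1$, there is a clock list over $\{0,1\}^\ell$, of size $\mathrm{poly}(w,\kappa,1/\varepsilon)$, whose word drives the matrices $\Pi(x)$ to acceptance with probability at least $v-\varepsilon$.*

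*Proof.* Take $\kappa$ to be a positive integer, and set

$$n=w+2,\qquad L=n^2,\qquad \gamma=\frac{\varepsilon}{4n2^{\kappa n}},\qquad J=\Bigl\lceil\log_2\frac8{\gamma\varepsilon}\Bigr\rceil,\qquad \delta=\frac\varepsilon{48nJ},\qquad \tau=\frac{\varepsilon\gamma}{16nJ}.$$

Let $h$ be as in Lemma 4, and put $g=h+L$. Choose an integer $X\ge L$ such that $[3X^2,X^3]$ contains more than $37g^2(J+1)X^2$ primes. There are $\Omega(X^3/\log X)$ primes up to $X^3$, so $X$ can be taken polynomial in $g$ and $J$. Thus $J$, $g$ and $X$ are all polynomial in $w$, $\kappa$ and $1/\varepsilon$.

*Step 1: making the chain stop.* Define a program $\Pi^\circ$ on the transient states of $\bar\Pi$ together with *win* and *lose*. These two states are carried unchanged through all layers. From a transient state, run $\Pi$ and then apply a fixed layer. That layer sends accepting BSCCs to *win* and the other BSCCs to *lose*. It sends a transient state to *lose* with probability $\gamma$, and otherwise leaves it unchanged.

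The program $\Pi^\circ$ has width at most $n$, and every $\Pi^\circ(x)$ is $\gamma$-stopping. From any state, $\bar\Pi$ reaches a BSCC within $n$ rounds with probability at least $2^{-\kappa n}$. The expected time to do so is at most $n2^{\kappa n}$. Therefore

$$\mathrm{val}(\bar\Pi^\circ)\ge v-\varepsilon/4. \tag{5}$$

*Step 2: constructing the blocks.* A *block* of length $P$ is a restriction of $P$ consecutive copies of $\Pi^\circ$, each with its own coins. We call these copies rounds $0,\dots,P-1$. A round is *open* if it contains a free coin. Otherwise it is *closed*, and its bits form a letter of $\{0,1\}^\ell$. The mean of a block is $\gamma$-stopping.

We construct distinct primes $p_0,\dots,p_J\in[3X^2,X^3]$ and blocks $B_j$ of length $P_j=p_0\cdots p_j$. Writing $O_j$ for the set of open rounds of $B_j$, we maintain:

- **(a)** For $j\ge1$, $B_j$ is a restriction of $p_j$ consecutive copies of $B_{j-1}$.
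- **(b)** All coins in the last $L$ rounds of $B_j$ are free.
- **(c)** The elements of $O_j$ are pairwise distinct modulo $p_j$.
- **(d)** $\mathrm{val}(\bar B_j)\ge\mathrm{val}(\bar\Pi^\circ)-j\varepsilon/(4J)$.

Take any prime $p_0$ in the interval, and leave all coins of $B_0$ free.

Suppose that $B_j$ is given, with $j<J$. Let

$$\mathcal D=\{aX^e:1\le a\le X,\ e\in\{0,1,2\}\}.$$

For each $m\in\mathcal D$, apply Lemma 4 to $m$ consecutive copies of $B_j$. While doing so, replace the coins of the last $L$ rounds by their means, and restore them afterwards. This gives a block $F_m$ with at most $g$ open rounds. Its last $L$ rounds are entirely free, and its mean is $(\delta,\tau)$-close to $(\bar B_j)^m$.

Only now do we choose the next prime. Call a prime in $[3X^2,X^3]$ *bad* if it divides the distance between two open rounds of some concatenation $F_mF_{m'}$ with $m,m'\in\mathcal D$. There are at most $9X^2$ concatenations, each with fewer than $2g^2$ such distances. Each distance is less than $2X^3P_j\le X^{3J+4}$, so it has at most $2(J+1)$ prime divisors greater than $X^2$. Hence at most $36g^2(J+1)X^2$ primes are bad. We can therefore choose $p_{j+1}$ in the interval that is neither bad nor already used.

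Write $p_{j+1}-(1+X+X^2)$ with three digits in base $X$, and add one to each digit. This gives $p_{j+1}=m_1+m_2+m_3$ with all $m_r\in\mathcal D$. Define

$$B_{j+1}=F_{m_1}F_{m_2}F_{m_3}.$$

Properties (a) and (b) are immediate. Lemma 5 gives (d), since $6n\delta+2n\tau/\gamma=\varepsilon/(4J)$.

For (c), arrange the three segments in a circle. Any two open rounds lie together in $F_{m_1}F_{m_2}$, in $F_{m_2}F_{m_3}$, or in $F_{m_3}F_{m_1}$. In the last case, going around the circle shifts a position by $P_{j+1}$, a multiple of $p_{j+1}$. Since $p_{j+1}$ is not bad, the two rounds have different residues.

*Step 3: fixing the last coins.* Put $T=P_J-L$. Then $T\ge2^J-1\ge4/(\gamma\varepsilon)$. After the first $T$ rounds of $B_J$, the probability of not being absorbed is at most $(1-\gamma)^T\le\varepsilon/4$. By (5) and (d), the probability of being in *win* at that point is at least $v-3\varepsilon/4$.

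This probability is an average over the free coins of those rounds. Fix them so that it does not decrease. In the last $L$ rounds, write the word $u$ that Lemma 2 gives for the matrices $\Pi(x)$. We obtain a word $z$ of length $P_J$.

The original chain driven by $z^\omega$ has no artificial stopping, and it cannot leave a BSCC of $\bar\Pi$. After $T$ rounds it is thus in an accepting BSCC with probability at least $v-3\varepsilon/4$. From there it accepts almost surely, by Lemma 2.

*Step 4: describing the word.* For $j=1,\dots,J$, in this order, list the triples

$$(t\bmod p_{j-1}p_j,\ \ p_{j-1}p_j,\ \ z_t)$$

for all $0\le t<P_j$ such that $t\bmod P_{j-1}\in O_{j-1}$ and $t\notin O_j$. Finally, list $(t\bmod p_J,\,p_J,\,z_t)$ for all $t\in O_J$. By (c), each of these $J+1$ groups has at most $X^6$ triples. The size of the list is at most $(J+1)X^{12}$.

We check that it generates $z^\omega$. Consider a time $t'$ with $t'\bmod P_{j-1}\in O_{j-1}$, which always holds for $j=1$. Let $t$ index a triple of group $j$. By (c), $t'\equiv t\pmod{p_{j-1}}$ holds exactly when $t'\equiv t\pmod{P_{j-1}}$. Since $p_j$ is coprime to $P_{j-1}$, the triple applies exactly when $t'\equiv t\pmod{P_j}$.

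So group $j$ applies exactly when $t'\bmod P_j\notin O_j$. In that case it gives the correct letter, because by (a) a closed round keeps its letter in all later copies. Otherwise, the same argument applies to the next group. If none of the first $J$ groups applies, then $t'\bmod P_J\in O_J$, and the final group gives the correct letter by (c). ∎

### From Clock Lists to Strategies

*Proof of Theorem 1.* The profile $\sigma$ induces a Markov chain on the set $Q$ of pairs of a state of $\mathcal G$ and a state of $\mathcal A$. Put

$$\xi=\frac{\varepsilon}{8|Q||\mathrm{Ag}|},\qquad \beta=\lceil b+\log_2(1/\xi)\rceil .$$

In every rule of every agent in $C$, round the cumulative probabilities down to multiples of $2^{-\beta}$. Zero probabilities stay zero, and the others change by a relative amount less than $\xi$. The old and new transition probabilities on $Q$ agree up to $e^{2\xi|\mathrm{Ag}|}$. By Lemma 1, the acceptance probability changes by at most $\varepsilon/2$.

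Each rounded rule partitions $\{0,\dots,2^\beta-1\}$ into intervals, one for each action in its support. A round can therefore be played by reading $\beta$ fair bits for each agent in $C$, most significant bit first.

This is a program of small width. Its nodes store the element of $Q$, the actions of the agents already processed, and the status of the current agent. The element of $Q$ determines her active rule. Her status is either an action already determined by her bits, or a prefix whose completions straddle the boundary between two intervals. There are fewer than $|\mathrm{Act}|$ such prefixes of each length. Pairs of a state and a partial legal action profile are, in each layer, no more numerous than the rows of the transition table. The width is thus at most $2|\mathrm{Act}||\mathcal G||\mathcal A|$.

A final fixed layer applies the strategies $\sigma_{-C}$ and the transitions of $\mathcal G$ and $\mathcal A$. Every positive entry of the mean is at least $2^{-|\mathcal G|-\beta|\mathrm{Ag}|}$.

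Apply Theorem 2 with error $\varepsilon/2$, obtaining a clock list of size $S$. For an agent $a\in C$, go through its triples $(c,q,x)$ in order, and for each triple go through the rules $(\varphi,d)$ of $\sigma_a$ in order. Output guard (1), together with the action that $a$'s bits in $x$ select from the rounded $d$. End with her default rule.

The last guard of $\sigma_a$ is $\top$, so the first applicable triple always supplies the action. Every prescribed action is legal when its guard matches. The resulting profile induces exactly the chain driven by the clock list, and each new strategy has complexity $O(kS)$. The running time is treated in the appendix. ∎

## 7 Expressivity

### Cooperative Ability and Mixed Strategies

Taking $C=\mathrm{Ag}$ in Theorem 1 gives the following comparison of semantics. With one agent, it is a statement about POMDPs whose observations are the labels.

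**Corollary 1.** *Let $\psi$ be an LTL formula recognized by $\mathcal A$, and let $0<\varepsilon<d$ be rational. Suppose that $\langle\!\langle\mathrm{Ag}\rangle\!\rangle_k^{\ge d}\psi$ has a memoryless behavioral witness of precision $b$ in a state of $\mathcal G$. Then $\langle\!\langle\mathrm{Ag}\rangle\!\rangle_K^{\ge d-\varepsilon}\psi$ has a deterministic witness with recall there, for $K=k\cdot\mathrm{poly}(|\mathcal G|,|\mathcal A|,b,1/\varepsilon)$.*

For the next and until objectives of NatPATL, and for every fixed LTL formula, $|\mathcal A|$ is a constant.

We also obtain an approximate form of Kuhn's theorem for finitely many tests.

**Corollary 2.** *Let $\sigma_C$ be as in Theorem 1. For $i=1,\dots,r$, fix an objective $\mathcal A_i$ and memoryless strategies of precision $b$ for the other agents. There is a lottery over at most $r+1$ joint deterministic natural strategies for $C$ that reproduces all $r$ acceptance probabilities of $\sigma_C$ within $\varepsilon$. Their complexity is $k\cdot\mathrm{poly}(|\mathcal G|,\sum_i|\mathcal A_i|,b,1/\varepsilon)$.*

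*Proof.* Round $\sigma_C$ as above, using the largest of the $r$ values of $\beta$. Let $v\in\mathbb R^r$ be the resulting vector of probabilities. Place the $r$ programs side by side, reading the same coins, and let $S$ be the bound of Theorem 2 for this program and error $\varepsilon/2$. Let $V$ be the finite set of probability vectors of clock lists of size at most $S$.

Suppose that $v$ has $\ell_\infty$-distance greater than $\varepsilon/2$ from the convex hull of $V$. By separation, some $\lambda$ with $\|\lambda\|_1=1$ satisfies $\lambda\cdot v'<\lambda\cdot v-\varepsilon/2$ for all $v'\in V$. Start in component $i$ with probability $|\lambda_i|$, and add one to its priorities if $\lambda_i<0$. A vector $v'$ now corresponds to acceptance probability $\lambda\cdot v'$ plus a constant. This contradicts Theorem 2. Carathéodory's theorem bounds the support of the lottery. ∎

### Unknown Opponents

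Theorem 1 cannot hold with one deterministic strategy against all memoryless opponents, as a single round of matching pennies shows. Almost-sure ability does transfer.

An *$m$-state opponent* is a possibly randomized machine with at most $m$ memory states that controls all agents outside $C$.

**Theorem 3.** *Let $\sigma_C$ be memoryless behavioral natural strategies of complexity at most $k$, with arbitrary real probabilities. There are deterministic natural strategies with recall, of complexity $\mathrm{poly}(k,|\mathcal G|,|\mathcal A|,m)$, that satisfy $\mathcal A$ almost surely against every $m$-state opponent against which $\sigma_C$ does.*

*Proof.* Let a letter be a choice of one action from the support of each rule of each agent in $C$. Against a fixed opponent, each letter gives a stochastic matrix on at most $n=|\mathrm{St}||\mathcal A|m$ states. The chain of $\sigma_C$ is a convex combination of these matrices with positive weights. By Lemma 2, it suffices to generate a periodic word containing every word of length $L=n^2$.

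For each agent $a\in C$, rule index $i$, and $0\le j<L$, choose a different prime $p_{aij}>\max(L,|\mathrm{Act}|)$. These primes can be polynomially bounded. In rounds $t\equiv j\pmod L$, let rule $i$ of agent $a$ use the action with index $t\bmod p_{aij}$, counted cyclically in its support. By the Chinese remainder theorem, every word of length $L$ occurs, starting at a multiple of $L$.

To implement this, replace each rule, in place, by guards of the form (1) with moduli $Lp_{aij}$. ∎

The case $m=1$ covers the opponents of the memoryless semantics of Berthon et al. (2024). Some bound on $m$ is necessary. In repeated matching pennies, a coin almost surely produces a match, whereas an opponent who simulates a deterministic strategy prevents it forever.

### Randomness Combined with Recall

**Theorem 4.** *For every $m\ge2$, there is a two-agent CGS with $O(m^2\log m)$ states in which a behavioral natural profile with recall, of complexity $k=O(m^2\log m)$ and precision $1$, reaches a goal almost surely. Every deterministic natural profile that reaches it with probability at least $1/2$ has complexity greater than $\lceil m/2\rceil!/2=2^{\Omega(\sqrt{k\log k})}$.*

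*Proof.* In each round, one agent *ticks* or *waits*, and the other writes $0$ or $1$. The system secretly chooses $p$ uniformly among the first $m$ primes and counts rounds modulo $p$. A tick in a round not divisible by $p$ leads to a losing sink.

An *epoch* runs from one tick up to, but excluding, the next. The goal is reached by a non-losing tick that completes three consecutive epochs in which the writer played only $1$, only $0$, and only $1$, respectively. Tracking this pattern multiplies the number of states by a constant. Only the goal has a nonempty label.

For each of the $m$ primes $p$, give the first agent the rule "wait if $p\nmid t$", and let her tick by default. The guard is $(\top^p)^*\cdot\top\cdot E_{p-1}$, where $E_1=\top$ and $E_{i+1}=\top\cup(\top\cdot E_i)$. It has length $O(p)$. Let the writer toss a fair coin. No tick loses, and the pattern almost surely occurs.

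Now consider a deterministic profile that wins with probability at least $1/2$. Until the goal is reached, its actions depend only on the round number. At least half of the primes must divide every tick time up to the first completion of the pattern. Their product $D$ is at least $\lceil m/2\rceil!$. The second and third epochs of the pattern both start in round $D$ or later, and both last at least $D$ rounds.

Let $K$ be the writer's complexity. On empty labels, each of her guards is recognized by a unary nondeterministic automaton with at most $K+1$ states. Consider the first guard that accepts infinitely many lengths. All earlier guards accept only lengths at most $K$. This guard has a cycle on an accepting path, so it accepts all lengths $e+iq$, $i\ge0$, for some $e\le2K$ and $1\le q\le K+1$.

If $D\ge2K$, its rule is therefore used in both epochs. This is impossible, since the epochs require different actions. Hence $K>D/2$. ∎

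An exponential increase is also sufficient.

**Theorem 5.** *Let $\sigma$ be a profile of behavioral natural strategies with recall, of total complexity $k\ge2$ and precision $b$. The inequality of Theorem 1 holds for some deterministic natural strategies $\sigma'_C$ of complexity $(2^k|\mathcal G||\mathcal A|b/\varepsilon)^{O(\log k)}$.*

*Proof.* The guards have nondeterministic automata without empty transitions and with at most $2k$ states in total. Add their current subsets of states to $Q$. This multiplies $|Q|$ by at most $4^k$ and makes every active rule a function of the element of $Q$. The proof of Theorem 1 then gives a clock list of size $S=\mathrm{poly}(2^k,|\mathcal G|,|\mathcal A|,b,1/\varepsilon)$.

It remains to combine a triple $(c,q,x)$ with a guard $r$. Let $\Delta$ be the matrix of transition labels of the automaton for $r$. The required guard is the union of the initial-to-final entries of $(\Delta^q)^*\Delta^{c+1}$. Recursively halving the exponent gives expressions of length $k^{O(\log S)}$ for the entries of both powers. State elimination computes the matrix star with a further factor $2^{O(k)}$. Each agent needs at most $kS$ such guards, for a total of $2^{O(k)}S^{O(\log k)}$. ∎

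## 8 Conclusion

In cooperative systems, and against fixed memoryless opponents, deterministic natural strategies with recall match memoryless behavioral ones up to $\varepsilon$ at polynomial cost. This distinguishes natural strategies from finite-state machines. When randomization is combined with recall, it can make natural strategies exponentially shorter even without an opponent.

Our polynomial has a large degree, which we have not tried to reduce. Two questions remain. The first is whether the dependence on the precision $b$ can be removed, as it can for almost-sure winning. The second is whether a single lottery over short deterministic strategies can reproduce acceptance probabilities against all memoryless opponents at once.

## References

- Ajtai, M.; and Wigderson, A. 1985. Deterministic simulation of probabilistic constant depth circuits. *FOCS*.
- Baier, C.; and Katoen, J.-P. 2008. *Principles of Model Checking*. MIT Press.
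- Berthon, R.; Katoen, J.-P.; Mittelmann, M.; and Murano, A. 2024. Natural strategic ability in stochastic multi-agent systems. *AAAI*. arXiv:2401.12170.
- Berthon, R.; Katoen, J.-P.; Mittelmann, M.; and Murano, A. 2026. Verification of robust multi-agent systems. arXiv:2602.13405.
- Braverman, M.; Garg, S.; and Woodruff, D. P. 2020. The coin problem with applications to data streams. *FOCS*.
- Braverman, M.; Garg, S.; and Zamir, O. 2021. Tight space complexity of the coin problem. *FOCS*. ECCC TR21-083.
- Chatterjee, K.; de Alfaro, L.; and Henzinger, T. A. 2004. Trading memory for randomness. *QEST*.
- Chatterjee, K.; Doyen, L.; Gimbert, H.; and Henzinger, T. A. 2010. Randomness for free. *MFCS*. arXiv:1006.0673.
- Forbes, M. A.; and Kelley, Z. 2018. Pseudorandom generators for read-once branching programs, in any order. *FOCS*.
- Fredman, M. L.; Komlós, J.; and Szemerédi, E. 1984. Storing a sparse table with O(1) worst case access time. *J. ACM* 31.
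- Freidlin, M. I.; and Wentzell, A. D. 1998. *Random Perturbations of Dynamical Systems*, 2nd ed. Springer.
- Hellman, M. E.; and Cover, T. M. 1971. On memory saved by randomization. *Ann. Math. Statist.* 42.
- Horn, F. 2009. Random fruits on the Zielonka tree. *STACS*. arXiv:0902.2736.
- Jacobs, K.; and Keane, M. 1969. 0-1-sequences of Toeplitz type. *Z. Wahrscheinlichkeitstheorie verw. Geb.* 13.
- Jamroga, W.; Malvone, V.; and Murano, A. 2019. Natural strategic ability. *Artificial Intelligence* 277.
- Main, J. C. A.; and Randour, M. 2022. Different strokes in randomised strategies: Revisiting Kuhn's theorem under finite-memory assumptions. *CONCUR*. arXiv:2201.10825.
- Nisan, N. 1992. Pseudorandom generators for space-bounded computation. *Combinatorica* 12.
- Singh, S. P.; Jaakkola, T.; and Jordan, M. I. 1994. Learning without state-estimation in partially observable Markovian decision processes. *ICML*.
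- Solan, E. 2003. Continuity of the value of competitive Markov decision processes. *J. Theoret. Probab.* 16.
- Stockmeyer, L. J.; and Meyer, A. R. 1973. Word problems requiring exponential time. *STOC*.

## Appendix: Computing the Strategies

We prove the running-time claim of Theorem 1. The BSCCs, the word of Lemma 2, and the primes are found in polynomial time, since all positions have polynomially many bits. Two points remain.

**Choosing the Bits.** In the proof of Lemma 4, let $N'_t$ count the coins left free among the first $t$, and put

$$\Phi_t=\sum_{i,j}(Z_t^{ij}-1)^2+\eta^2N'_t+\eta\sum_{t\le t'<N}\ \sum_{i,j}\rho_t^i\bar D_{t+1}\cdots\bar D_{t'}\,d_{t'}^{ij}.$$

Then $\Phi_0\le\eta W$, and the estimates preceding (4) show that $\Phi_t$ is a supermartingale. Leaving a coin free does not increase it. When fixing a coin, we try both bits and choose one that does not increase it. Since $\Phi_N$ is the bracket in (4), this finds a suitable restriction in time polynomial in the description of the program. The last coins in Step 3 are likewise fixed one at a time, by comparing conditional probabilities.

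**Bounding the Numbers.** Store a block by its free coins and the products of the fixed layers between them. At each stage, every block considered has polynomially many free coins and is obtained from polynomially many stored matrices. After each stage, round the stored products to stochastic matrices whose entries are multiples of $2^{-\theta}$.

In the maximum row-sum norm, the error of a product of stochastic matrices is at most the sum of the errors of its factors. Hence, for every assignment of the free coins, each stored block or prefix differs from the exact one by at most

$$X^{3(J+1)}\cdot\mathrm{poly}(n,\ell,X,J)\cdot2^{-\theta}.$$

A polynomial $\theta$ makes this at most $\delta\tau/2$. Stored and exact means are then $(\delta/2,\tau)$-close. So restrictions computed from stored blocks give exact means that are $(2\delta,\tau)$-close.

This adds at most $6n\delta J=\varepsilon/8$ to the loss in Step 2, and at most $\delta\tau\le\varepsilon/8$ in Step 3. The proof of Theorem 2 left a margin of $\varepsilon/4$, so the total loss is still at most $\varepsilon$. ∎
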